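# Characterizing the priors that give Bayesian confidence intervals for a normal mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the prior $1/\sigma$, credible intervals for a normal mean are confidence intervals at every level and every sample size $n\ge2$. We determine which other priors give valid equal tailed intervals at all high confidence levels and all large $n$. Without any regularity assumption, such a prior must have a density $u(\mu,\sigma)/\sigma$, where $u$ satisfies a two-point mean value inequality. Conversely, every solution of this inequality is a limit of valid priors, and every regular solution becomes valid when multiplied by an arbitrarily small power of $\sigma$. It follows that a valid prior carries at most one observation's worth of information about the mean, and that its posterior is improper at $n=1$. The one-observation bound is attained. We find all valid normal-inverse-gamma priors and show that they have at least nominal coverage whenever the posterior is proper, at all confidence levels of at least $2\Phi(\sqrt3)-1\approx91.67\%$. This threshold is sharp, and the guarantee extends to linear regression. If only one such level is required, a single prior can be valid for all $n\ge1$.

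## 1 Introduction

Consider a sample
$$X_1,\dots,X_n\overset{\text{iid}}{\sim}\mathrm N(\mu,\sigma^2)$$
with both parameters unknown. Under the prior $d\mu\,d\sigma/\sigma$, the equal tailed credible interval for $\mu$ is Student's interval. However, this prior cannot use a guess $A$ for $\mu$. Its posterior is also improper at $n=1$, where bounded confidence intervals do exist (Abbott and Rosenblatt, 1962; Blachman and Machol, 1987).

Gerard (2026) found a prior built around $A$ whose $n=1$ credible intervals have the right coverage as the error level $\alpha$ tends to 0. His simulations show that it undercovers for $n\ge2$, and he leaves open whether another prior in his class would succeed. He also obtains valid intervals by treating $A$ as an extra observation, with a multiplier recalibrated numerically for each $n$ and $\alpha$.

Which priors give confidence intervals? Earlier work gives three kinds of answer.

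- Right Haar priors match frequentist probabilities exactly in invariant problems (Severini et al., 2002).
- Smooth priors that solve certain differential equations match up to an error that vanishes with $n$, at a fixed level (Welch and Peers, 1963; Datta and Mukerjee, 2004). The error may have either sign.
- On finite or compact parameter spaces, fixed point arguments give priors with guaranteed coverage for suitable credible regions (Müller and Norets, 2016; Duanmu et al., 2023). These priors depend on the level and the sample size.

There are also valid intervals that use prior information but are not credible intervals (Farchione and Kabaila, 2008; Yu and Hoff, 2018).

We ask for one prior whose credible intervals never undercover, at any parameter value, once $n$ is large and $\alpha$ is small. Write the prior as
$$\pi(d\mu,d\sigma)=u(\mu,\sigma)\,\frac{d\mu\,d\sigma}{\sigma}.\tag{1}$$
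Our main result is that, up to taking limits, the answer consists exactly of the priors with
$$u(\mu,\sigma)\ \ge\ \frac12\Big[u\big(\mu+d,\sqrt{\sigma^2-d^2}\big)+u\big(\mu-d,\sqrt{\sigma^2-d^2}\big)\Big],\qquad 0<d<\sigma.\tag{2}$$
Inequalities of this form govern the Bellman functions of the dyadic square function (Bollobás, 1980; Holmes et al., 2020). We know of no earlier connection between them and coverage.

Can an informative prior be valid in small samples too? We show that Student's prior times $\exp\{-(\mu-A)^2/(2\sigma^2)\}$ is valid for every $n\ge2$ and every
$$\alpha\le\alpha_*:=2\Phi(-\sqrt3)\approx0.0833.$$
The same constant appears in the theorem of Bakirov and Székely (2006) on the $t$-test under unequal variances.

Section 2 gives the characterization and its consequences. Section 3 gives finite-sample results for conjugate priors, for regression and for a single level. Section 4 contains a short example and Section 5 a discussion. All proofs are in Appendices S1–S3.

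## 2 Priors with valid credible intervals

### 2.1 A necessary condition

Let $\theta=(\mu,\sigma)\in\Theta=\mathbb R\times(0,\infty)$. A prior is any nonzero Borel measure $\pi$ on $\Theta$, and $\Pi(\cdot|X)$ is its posterior. The equal tailed credible interval is
$$C_\alpha=\{t:\alpha/2\le G(t)\le1-\alpha/2\},\qquad G(t)=\Pi(\mu<t|X)+V\,\Pi(\mu=t|X).$$
Here $V$ is an independent uniform variable on $(0,1)$. It matters only if the posterior of $\mu$ has atoms, and it makes each tail have posterior probability exactly $\alpha/2$.

We call $\pi$ *valid at $(n,\alpha)$* if the posterior is proper for almost every sample and
$$\Pr\nolimits_\theta(\mu\notin C_\alpha)\le\alpha\quad\text{for every }\theta\in\Theta.$$
We call it *eventually valid* if there are $n_0$ and $\alpha_0>0$ such that this holds for all $n\ge n_0$ and $\alpha\le\alpha_0$. In other words, small two-sided posterior tail areas are valid $p$-values. No approximation error is allowed.

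**Theorem 1.** *Suppose there is an $\alpha_0>0$ such that, for infinitely many $n$, the prior $\pi$ is valid at $(n,\alpha)$ for all $\alpha\le\alpha_0$. Then $\pi$ has the form (1), and (2) holds for almost every $(\mu,\sigma,d)$.*

The idea is as follows. A large sample from $(\mu,\sigma)$ puts the bulk of the posterior near $(\mu,\sigma)$. The two exponentially small tails sit near the points $(\mu\pm d,\sqrt{\sigma^2+d^2})$, because a wrong mean is best explained by a larger variance. Validity forces the prior to dominate the measure obtained by sending half of its mass to each of these points.

**Corollary 1.** *Let $\pi$ be as in Theorem 1.*

*(a) There are $c>0$ and $(\mu_0,\sigma_0)$ such that $u\ge c$ almost everywhere on $\{\sigma^2>\sigma_0^2+(\mu-\mu_0)^2/2\}$. Hence $\pi$ is improper, and so is its posterior after any single observation.*

*(b) For almost every $\mu$ and $\sigma_1<\sigma$,*
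$$u(\mu,\sigma)\ge\int u(t,\sigma_1)\,\mathrm N(\mu|t,\sigma^2-\sigma_1^2)\,dt.$$
*Hence no bound $u(\mu,\sigma)\le f(\sigma)\exp\{-m(\mu-A)^2/(2\sigma^2)\}$ with $m>1$ and $f$ finite is possible.*

Part (b) is the sense in which a valid prior is worth at most one observation.

Part (a) bears on Gerard's question. His priors are $|\beta|^{-1}d\beta\,\pi(d\nu)$, where $\beta=\mu-A$, $\nu=|\beta|/\sigma$ and $\pi(d\nu)$ is proper. They have proper posteriors at $n=1$, so none of them is eventually valid. The same obstruction applies to every prior that gives a posterior at $n=1$, whatever its form.

### 2.2 The condition is sufficient

Call $u$ *regular* if it is positive, twice continuously differentiable, and
$$\sigma|\nabla u|+\sigma^2\|\nabla^2u\|\le Bu\quad\text{on }\Theta$$
for some constant $B$.

**Theorem 2.** *A regular $u$ satisfies (2) if and only if $\sigma^{\epsilon}u(\mu,\sigma)\,d\mu\,d\sigma/\sigma$ is eventually valid for every $\epsilon>0$. In that case $n_0$ and $\alpha_0$ depend only on $B$ and $\epsilon$.*

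Combining the two directions gives the main theorem. Recall that measures converge vaguely if their integrals of compactly supported continuous functions converge.

**Theorem 3.** *A nonzero locally finite measure on $\Theta$ is a vague limit of eventually valid priors if and only if it has the form (1) with $u$ satisfying (2) almost everywhere.*

*Note 1.* Coverage is a nonlinear function of the prior, but (2) is linear. Its solutions are closed under mixtures, and also under pointwise minima.

*Note 2.* By Theorems 1 and 4, $\exp(-m\nu^2/2)$ solves (2) for $0\le m\le1$. So does $\int_0^1\exp(-m\nu^2/2)\,dm$, which is regular and has Cauchy-type tails in $\mu$. Theorem 2 applies to this function and to its mixtures over several guesses $A$.

## 3 Finite-sample validity

### 3.1 Conjugate priors

Consider the normal-inverse-gamma family
$$\pi(\mu,\sigma)=\sigma^{-1-k}\exp\Big\{-\frac{m(\mu-A)^2+\tau^2}{2\sigma^2}\Big\},\qquad m\ge0,\ \tau\ge0,\ k\in\mathbb R.\tag{3}$$
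The posterior is proper when $r=n+k-1>0$. The credible interval is then
$$\hat\mu\pm t_{1-\alpha/2,r}\sqrt{\frac{Q}{r(n+m)}},\tag{4}$$
where
$$\hat\mu=\frac{n\bar X+mA}{n+m},\qquad Q=\sum_i(X_i-\bar X)^2+\frac{nm}{n+m}(\bar X-A)^2+\tau^2.$$

**Theorem 4.** *Prior (3) is eventually valid if and only if $m\le1$ and $k\le0$. In that case it is valid at $(n,\alpha)$ for every $n>1-k$ and every $\alpha\le\alpha_*$. For $(m,k,\tau)=(1,0,0)$ and any $\alpha\in(\alpha_*,1)$, it is invalid for all large $n$.*

*Note 3.* Take $(m,k,\tau)=(1,0,0)$. Since $\mathrm EQ=\sigma^2n(n+\nu^2)/(n+1)$, the expected squared width of (4), divided by that of Student's interval, is
$$\frac{n^2(n+\nu^2)}{(n+1)^2(n-1)}.$$
This is below 1 exactly when $\nu^2<1-1/n-1/n^2$. A good guess therefore shortens the interval at every $n\ge2$, although the gain is modest.

*Note 4.* The same interval is Gerard's augmented $t$-interval with multiplier $t_{1-\alpha/2,n-1}\sqrt{n/(n-1)}$. For $\alpha\le\alpha_*$, his calibrated multiplier $\eta_{\alpha,n}$ therefore satisfies
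$$t_{1-\alpha/2,n}\le\eta_{\alpha,n}\le t_{1-\alpha/2,n-1}\sqrt{n/(n-1)}.$$
The lower bound follows by averaging over $A\sim\mathrm N(\mu,\sigma^2)$. This improves the error term in his Theorem 9 from $O(n^{-1/2})$ to $O(n^{-1})$.

That theorem does need the restriction $\alpha\le\alpha_*$. For larger $\alpha$, such as $0.1$, equation (S12) shows that $\liminf_n\eta_{\alpha,n}$ exceeds the normal quantile.

### 3.2 Linear regression

Let $\boldsymbol Y\sim\mathrm N(\boldsymbol X\beta,\sigma^2I_n)$, where $\boldsymbol X$ has full column rank $p<n$. For a vector $A$ and a positive semidefinite matrix $P$, consider
$$\pi(\beta,\sigma)=\sigma^{-1}\exp\{-(\beta-A)^\top P(\beta-A)/(2\sigma^2)\}.\tag{5}$$

**Theorem 5.** *Let $\alpha\le\alpha_*$, and let $c\ne0$ satisfy*
$$c^\top(\boldsymbol X^\top\boldsymbol X)^{-1}c\le\Big(1+\frac1{n-p+1}\Big)\,c^\top(\boldsymbol X^\top\boldsymbol X+P)^{-1}c.$$
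*Then the equal tailed credible interval for $c^\top\beta$ has coverage at least $1-\alpha$ for every $\beta$ and $\sigma$.*

No bound on $\beta-A$ is needed, and only the shrinkage of the chosen contrast matters. For $P=\boldsymbol X^\top\boldsymbol X/g$ (Zellner, 1986), the condition is $g\ge n-p+1$, which includes the unit information choice $g=n$. Note that (5) omits the usual normalizing factor $\sigma^{-p}$. Theorem 4 shows that including it destroys validity already for $p=1$.

### 3.3 One level and all $n\ge1$

Corollary 1(a) uses all small levels. It fails if one level is enough.

**Theorem 6.** *Fix $\alpha\le\alpha_*$ and let $z=\Phi^{-1}(1-\alpha/2)$. Prior (3) with $m=1/2$, $k=1/(24z^2)$ and $\tau=0$ is valid at $(n,\alpha)$ for every $n\ge1$.*

This is an existence result. We have not optimized $k$, and the $n=1$ interval is far too wide for practical use.

## 4 Velocities of interstellar objects

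Gerard (2026) analyzes the velocities 26.4, 32.3 and 58.0 km/s with the guess $A=25$. The table adds interval (4), with $(m,k,\tau)=(1,0,0)$, to two of his 95% intervals.

| $n$ | Credible interval (4) | Student $t$ | Calibrated augmented $t$ |
|---|---|---|---|
| 2 | (−12.3, 68.1) | (−8.1, 66.8) | (14.9, 40.9) |
| 3 | (−5.1, 75.9) | (−2.8, 80.6) | (6.6, 64.3) |

All three procedures are valid. The credible interval is shifted toward the guess and has about the same width as Student's. The calibrated interval is much shorter, but its multiplier is tuned to the given $n$ and $\alpha$.

## 5 Discussion

One might ask a single prior for validity at all high confidence levels, for validity at all large sample sizes, and for a proper posterior at $n=1$. Corollary 1 shows that the three demands are incompatible. Giving up $n=1$ leaves the priors described by (2). Settling for one level allows all $n\ge1$.

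Why can an informative prior be valid at all? If $\sigma$ were held fixed in (2), the inequality would say that $u$ is concave in $\mu$, and a nonnegative concave function on the line is constant. An unknown variance makes room for other solutions. A conflict between the guess and the data raises the posterior for $\sigma$, and the wider interval offsets the bias.

Some questions remain. Outside the conjugate family, we do not know when the factor $\sigma^\epsilon$ in Theorem 2 can be dropped. We have not characterized the priors that are valid at a single level. The proof of Theorem 1 suggests an analogue of (2) in other models, with Kullback–Leibler projections as the two points, but we have treated only the normal model.

## S1 Posterior tails on the exponential scale

For $n\ge2$, let $s^2=n^{-1}\sum_i(X_i-\bar X)^2$ and $Y=(\bar X,s)\in\Theta$. For $y=(\bar x,s)$, put
$$D(y,\theta)=\log\frac\sigma s+\frac{s^2+(\bar x-\mu)^2}{2\sigma^2}-\frac12\ \ge0.$$
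The posterior is $\Pi_n(d\theta|y)\propto e^{-nD(y,\theta)}\pi(d\theta)$. The density of $Y$ is $c_ns^{-2}e^{-nD(y,\theta)}$, where $c_n=e^{o(n)}$ by Stirling's formula. So, for every neighborhood $\mathcal N$ of a point $y_0$,
$$\Pr\nolimits_\theta(Y\in\mathcal N)\ge e^{-nD(y_0,\theta)-o(n)}.\tag{S1}$$

For $\lambda\in\mathbb R$, define
$$T_\lambda(\mu,\sigma)=\big(\mu+\lambda\sigma,\ \sigma\sqrt{1+\lambda^2}\big),\qquad c(\lambda)=\tfrac12\log(1+\lambda^2).$$
For fixed $\mu$, $D(y,\theta)$ is minimized only at $\sigma^2=s^2+(\bar x-\mu)^2$. Hence, for $\lambda>0$, the unique minimizer of $D(y,\cdot)$ on $\{\mu\ge\bar x+\lambda s\}$ is $T_\lambda y$, and the minimum is $c(\lambda)$.

The next lemma is a posterior large deviation principle in the spirit of Ganesh and O'Connell (1999).

**Lemma S1.** *Suppose the posterior is proper for some sample with $s>0$. Let $S$ be the support of $\pi$, and let $y_0\in S$. Each of the following bounds holds for all $y$ in some neighborhood of $y_0$ and all large $n$.*

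*(i) If $F$ is closed and $0<\gamma<\inf_{F\cap S}D(y_0,\cdot)$, then $\Pi_n(F|y)\le e^{-n\gamma}$.*

*(ii) If $O$ is open, $\theta_1\in O\cap S$ and $\gamma>D(y_0,\theta_1)$, then $\Pi_n(O|y)\ge e^{-n\gamma}$.*

*Proof.* For $y$ in a compact set, $1+D(y,\theta)$ lies between two positive constant multiples of $1+\log^+\sigma+(1+\mu^2)/\sigma^2$. So $D(y,\theta)\to\infty$ uniformly as $\theta$ leaves compact sets. Propriety then gives an $N$ with $\int e^{-ND(y,\theta)}\pi(d\theta)\le C$ for all such $y$. In particular, $\pi$ is locally finite.

Fix a small $\epsilon>0$. Since $D\le\epsilon$ near $(y_0,y_0)$ and $y_0\in S$, the normalizing constant of the posterior lies in $[C^{-1}e^{-n\epsilon},C]$ for $y$ near $y_0$ and $n\ge N$, after enlarging $C$.

In case (i), $D(y,\cdot)\ge\gamma+2\epsilon$ on $F\cap S$ for $y$ near $y_0$. The integral over $F$ is then at most $Ce^{-(n-N)(\gamma+2\epsilon)}$. In case (ii), $D\le\gamma-\epsilon$ near $(y_0,\theta_1)$. The integral over $O$ is then at least a positive multiple of $e^{-n(\gamma-\epsilon)}$. ∎

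## S2 A tail inequality on the sphere

For $n\ge2$, let $U$ be the first coordinate of a uniform point on the unit sphere in $\mathbb R^n$. Its density is $h(x)\propto(1-x^2)^{(n-3)/2}$ on $(-1,1)$, and we write $H(x)=\Pr(U>x)$. Recall that $U\sqrt{(n-1)/(1-U^2)}\sim t_{n-1}$.

**Lemma S2.** *Let $n\ge2$, $\alpha\le\alpha_*$ and $2H(x)=\alpha$. Suppose $\kappa\in[0,1)$ and $b\in(0,1)$ satisfy*
$$b\ge(1-\kappa)x^2,\qquad 1-b\le(1-\kappa)(1+1/n)(1-x^2).\tag{S2}$$
*Let $Z\sim\mathrm N(0,1)$ and $W^2\sim\chi^2_{n-1}$ be independent. Then, for every real $\zeta$, the event*
$$\big(\sqrt{1-\kappa}\,Z+\sqrt\kappa\,\zeta\big)^2>b\,(Z^2+W^2+\zeta^2)\tag{S3}$$
*has probability at most $\alpha$.*

Note that (S2) holds whenever $b\ge x^2$ and $\kappa\le1/(n+1)$.

*Proof.* The case $\kappa=0$ is immediate, so assume $\kappa>0$. Put
$$K=\frac{nx^2}{1-x^2}=\frac n{n-1}\,t^2_{1-\alpha/2,n-1},\qquad x_*=x\sqrt{1-1/K}.$$
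Student quantiles exceed normal quantiles, so $K>3$. Also $1-x_*^2=(1+1/n)(1-x^2)$.

Condition on $R^2=Z^2+W^2$ and write $Z=RU$. The conditional probability of (S3) is $H(M-\delta)+H(M+\delta)$, where
$$\delta=\frac{|\zeta|}R\sqrt{\frac\kappa{1-\kappa}},\qquad M=M(\delta)=\sqrt{\frac b{1-\kappa}+\frac b\kappa\,\delta^2}.$$
By (S2),
$$M(0)\ge x,\qquad \min_{\delta\ge0}\{M(\delta)-\delta\}=\sqrt{\frac{b-\kappa}{1-\kappa}}\ge x_*.\tag{S4}$$
We show that $H(M-\delta)+H(M+\delta)\le2H(x)$ for all $\delta\ge0$.

*The cases $n=2,3$.* Here $H$ is concave on $[0,1]$. If $M+\delta\le1$, the sum is at most $2H(M)\le2H(x)$. Otherwise it is at most $H(x_*)$. Now
$$H(x)\propto\int_0^{1-x^2}q^{(n-3)/2}(1-q)^{-1/2}\,dq,$$
and rescaling $q$ by $1+1/n$ gives
$$\frac{H(x_*)}{H(x)}\le\Big(1+\frac1n\Big)^{(n-1)/2}\frac x{x_*}\le\frac43\sqrt{\frac32}<2.$$

*The case $n\ge4$.* We compare $M$ with $M_0(\delta)=\sqrt{x^2+K\delta^2}$. The slope $v=K\delta/M_0$ of this curve reaches 1 at some $\delta_1$, where $M_0(\delta_1)-\delta_1=x_*$.

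By (S4), $M\ge M_0$ at $0$ and at $\delta_1$. Since $M^2-M_0^2$ is affine in $\delta^2$, we have $M\ge M_0$ on $[0,\delta_1]$. For $\delta\ge\delta_1$, (S4) gives $M(\delta)\pm\delta\ge M_0(\delta_1)\pm\delta_1$. It therefore suffices to show that $H(M_0-\delta)+H(M_0+\delta)$ is nonincreasing on $[0,\delta_1]$, that is,
$$(1-v)\,h(M_0-\delta)\le(1+v)\,h(M_0+\delta),\qquad0\le v<1.\tag{S5}$$

From $\delta=vM_0/K$ and $M_0^{-2}=(1+n/K)(1-v^2/K)$, we obtain
$$1-(M_0\pm\delta)^2=\frac{M_0^2}K\,E_\pm,\qquad E_\pm=n-Lv^2\mp2v,\qquad L=1+\frac{n+1}K.$$
So we need $E_+>0$ and
$$\Big(\frac{E_-}{E_+}\Big)^{(n-3)/2}\le\frac{1+v}{1-v}.\tag{S6}$$
Both requirements become harder as $L$ grows. For $n\ge5$ we may thus take $L=(n+4)/3$.

For $n=4$, concavity of $h$ gives
$$2H(\sqrt5/3)\ge\frac2\pi\Big(1-\frac{\sqrt5}3\Big)\frac23>0.1>\alpha_*.$$
Hence $x^2>5/9$ and $K>5$, so we may take $L=2$. In both cases $n-L-2\ge0$, which gives $E_+>0$ for $v<1$.

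The two sides of (S6) agree at $v=0$. Comparing their logarithmic derivatives, with $w=v^2$, it is enough that
$$(n-Lw)^2-4w-(n-3)(n+Lw)(1-w)\ge0\quad\text{on }[0,1].$$
For $n=4$ and $L=2$, the left side is $6(1-w)(2-w)$. For $n\ge5$ and $L=(n+4)/3$, it is
$$3n(1-w)^2+\tfrac49(n-5)(n+1)w^2.$$
Both are nonnegative, which proves (S5). ∎

## S3 Proofs of results

### Theorem 1

*Proof.* Let $n$ run through the sample sizes in the hypothesis, and let $S$ be the support of $\pi$.

*Step 1: $T_\lambda S\subset S$ for every $\lambda$.* By symmetry, take $\lambda>0$. Suppose $y_0\in S$ but $\theta_1=(\mu_1,\sigma_1)=T_\lambda y_0\notin S$.

The sublevel sets of $D(y_0,\cdot)$ are compact and its minimizer on $\{\mu\ge\mu_1\}$ is unique. So its infimum on $S\cap\{\mu\ge\mu_1\}$ exceeds $c(\lambda)+2\epsilon$ for some $\epsilon>0$. Take $\alpha=2e^{-n(c(\lambda)+\epsilon)}$. By Lemma S1(i), for large $n$, $\mu_1\notin C_\alpha$ whenever $Y$ lies in a fixed neighborhood of $y_0$. By (S1), this event has probability at least $e^{-nc(\lambda)-o(n)}>\alpha$ under $\theta_1$. This contradicts validity.

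*Step 2: an inequality between measures.* We show that, for every $\lambda>0$ and every continuous $\psi\ge0$ of compact support,
$$\int\psi\,d\pi\ge\frac12\int(\psi\circ T_\lambda+\psi\circ T_{-\lambda})\,d\pi.\tag{S7}$$
We use the standard device of averaging coverage against a weight function (see Datta and Mukerjee, 2004), but at an exponentially small level.

Put $a_n=e^{-nc(\lambda)}$ and $\alpha=2a_n$. Let $\psi_n^+(y)$ be the posterior mean of $\psi$ given the upper tail event $\{G(\mu)>1-a_n\}$. Define $\psi_n^-(y)$ likewise for the lower tail. Each event has posterior probability $a_n$. Validity and Bayes' formula give
$$2a_n\int\psi\,d\pi\ge\int\psi(\theta)\Pr\nolimits_\theta(\mu\notin C_\alpha)\,\pi(d\theta)=a_n\int\mathrm E_\theta\big[\psi_n^+(Y)+\psi_n^-(Y)\big]\pi(d\theta).\tag{S8}$$

Fix $y_0=(\mu_0,\sigma_0)\in S$ and an open neighborhood $\mathcal N$ of $T_\lambda y_0$. By compactness and uniqueness of the minimizer, we can choose $\lambda'\in(0,\lambda)$ such that
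$$\inf_FD(y_0,\cdot)>c(\lambda),\qquad F=\{\mu\ge\mu_0+\lambda'\sigma_0\}\setminus\mathcal N.$$
Lemma S1(i) gives $\Pi_n(F|y)=o(a_n)$, uniformly for $y$ near $y_0$.

By Step 1, $T_{\lambda''}y_0\in S$ for $\lambda'<\lambda''<\lambda$. Lemma S1(ii) then gives $\Pi_n(\mu>\mu_0+\lambda'\sigma_0|y)>a_n$ for $y$ near $y_0$ and large $n$. So the upper tail event lies in $\{\mu\ge\mu_0+\lambda'\sigma_0\}$. Conditionally on that event, $\mathcal N$ has probability $1-o(1)$.

Under $y_0$ we have $Y\to y_0$ in probability, and $\mathcal N$ was arbitrary. Hence $\mathrm E_{y_0}\psi_n^+(Y)\to\psi(T_\lambda y_0)$. The lower tail is symmetric. Fatou's lemma in (S8) now gives (S7).

*Step 3: (S7) implies (1) and (2).* Let $N$ be a Lebesgue null Borel set. Applying (S7) twice gives $\pi(N)\le4\pi(T_{\lambda'}T_\lambda N)$ for $\lambda'<0<\lambda$.

In the coordinates $(\mu,\sigma^2)$, the point $T_\lambda^{-1}T_{\lambda'}^{-1}\theta$ equals
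$$(\mu-d-d',\ \sigma^2-d^2-d'^2),$$
where $(\lambda,\lambda')\mapsto(d,d')$ is a smooth change of variables and $d'<0<d$. The Jacobian with respect to $(d,d')$ has absolute value $2(d-d')>0$. So, for each $\theta$, the pairs $(\lambda,\lambda')$ with $\theta\in T_{\lambda'}T_\lambda N$ form a null set. Integrating over $(\lambda,\lambda')$ and using Fubini's theorem gives $\pi(N)=0$. This proves (1).

Finally, $T_\lambda$ preserves $d\mu\,d\sigma/\sigma$. So (S7) says that $u\ge\frac12(u\circ T_\lambda^{-1}+u\circ T_{-\lambda}^{-1})$ almost everywhere. This is (2) with $d=\lambda\sigma/\sqrt{1+\lambda^2}$. ∎

### Corollary 1

*Proof.* Write $\bar u(\mu,v)=u(\mu,\sqrt v)$.

(a) Applying (2) twice gives, for almost every $(\mu_0,v_0,d,d')$,
$$\bar u(\mu_0+d+d',\ v_0+d^2+d'^2)\ge\bar u(\mu_0,v_0)/4.$$
Choose $(\mu_0,v_0)$ with $\bar u(\mu_0,v_0)>0$ such that this holds for almost every $(d,d')$. The points on the left then cover almost all of $\{v>v_0+(\mu-\mu_0)^2/2\}$.

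For large $\sigma$, this region contains $\{|\mu-\mu_0|\le\sigma\}$. So the integral of $\sigma^{-1}\phi((x-\mu)/\sigma)$ against $\pi$ is at least a positive multiple of $\int^\infty d\sigma/\sigma=\infty$. The total mass of $\pi$ is infinite for the same reason.

(b) Translation is continuous in $L^1_{\rm loc}$, so (2) holds almost everywhere on $\{v>d^2\}$ for every $d$. Iterate it $N$ times with $d=\rho/\sqrt N$. Almost everywhere on $\{v>\rho^2\}$,
$$\bar u(\mu,v)\ge\mathrm E\,\bar u\big(\mu+\rho S_N/\sqrt N,\ v-\rho^2\big),$$
where $S_N$ is a sum of $N$ independent random signs. Integrate against a nonnegative test function and let $N\to\infty$. The central limit theorem and Fatou's lemma replace $S_N/\sqrt N$ by a standard normal variable. This gives the stated inequality.

Now choose $\sigma_1$, outside a null set, such that $u(\cdot,\sigma_1)$ is not almost everywhere zero. The lower bound is then at least $\exp\{-\mu^2/(2(\sigma^2-\sigma_1^2))-O(|\mu|)\}$ as $|\mu|\to\infty$. This contradicts the proposed upper bound once $\sigma^2/(\sigma^2-\sigma_1^2)<m$. ∎

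### Theorem 2

*Proof.* If the priors are eventually valid, Theorem 1 and continuity show that $\sigma^\epsilon u$ satisfies (2) everywhere. Letting $\epsilon\to0$ gives (2) for $u$.

Conversely, assume (2). Below, $n$ is large, and all constants and $O(\cdot)$ terms depend only on $B$ and $\epsilon$.

*Step 1: reduction to a semicircle.* Let $\mu_0$ be the true mean, and condition on $R^2=n^{-1}\sum_i(X_i-\mu_0)^2$. Then $Y=(\mu_0+RU,R\sqrt{1-U^2})$, with $U$ as in Appendix S2.

Regularity and (2) are invariant under changes of location and scale, so we may take $\mu_0=0$ and $R=1$. Let $w$ be $\sigma^\epsilon u$ in these coordinates, normalized so that $w(0,1)=1$. It is regular. With $y(x)=(x,\sqrt{1-x^2})$ and $w_\pm(x)=w(y(\pm x))$, inequality (2) gives
$$w_+(x)+w_-(x)\le2(1-x^2)^{\epsilon/2}.\tag{S9}$$

Let $p_+(x)=\Pi_n(\mu<0|y(x))$ and $p_-(x)=\Pi_n(\mu>0|y(-x))$. The likelihood at $y(x)$ depends on $x$ only through the factor $e^{nx\mu/\sigma^2}$, so both functions are nonincreasing. Put $a=\alpha/2$. If $p_\pm(x_\pm)\ge a$, then noncoverage requires $U>x_+$ or $U<-x_-$. It thus suffices to find $x_\pm$ with
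$$p_\pm(x_\pm)\ge a,\qquad H(x_+)+H(x_-)\le2a.\tag{S10}$$

*Step 2: tail areas to relative error $O(1/n)$.* Dudley and Haughton (2002) give related approximations in general models. We need one that is uniform over the whole semicircle.

Put $\xi=(\mu,\log\sigma)$ and $\Lambda=2+|\mu|+\sigma+1/\sigma$. Integrate $|\nabla\log w|\le C/\sigma$ from $(0,1)$ up to height $1+|\mu|+\sigma$, then across, then down to $(\mu,\sigma)$. This gives $w\le C\Lambda^C$, so the posterior is proper for large $n$. Taylor's theorem gives
$$|w(\mu,\sigma)-1-g\mu-g'\log\sigma|\le C|\xi|^2\Lambda^C,\qquad|g|,|g'|\le C.$$
Suppose a law on $\Theta$ has
$$\mathrm E\log\sigma=O(1/n),\qquad\mathrm E|\xi|^4=O(n^{-2}),\qquad\mathrm E\Lambda^{2C}=O(1).$$
Then $\mathrm Ew=1+g\,\mathrm E\mu+O(1/n)$ by the Cauchy–Schwarz inequality. We apply this twice, writing $\Pi^0$ and $\mathrm E^0$ for the posterior under $1/\sigma$.

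First, at $y=(0,1)$ we have $\sigma^2=n/\chi^2_{n-1}$ and $\mu=\sigma Z/\sqrt n$. The moment conditions hold, and $\mathrm E\mu=0$. After a change of location and scale,
$$\mathrm E^0[w|y]=w(y)\,(1+O(1/n))\quad\text{uniformly in }y.$$

Second, take $y=y(x)$ with $0<x<1$, and condition on $t=-\mu>0$. With $q=1+2xt+t^2$, the density of $t$ is proportional to $q^{-n/2}$. Also $\sigma^2=nq/\chi_n^2$, with an independent $\chi_n^2$.

The density of $\omega=\log q$ is proportional to $e^{-(n-2)\omega/2}/(x+t)$, and $t$ increases with $\omega$. So $\omega$ is stochastically smaller than an exponential variable of rate $(n-2)/2$. Since $t^2\le e^\omega-1$, the moment conditions hold uniformly in $x$. Since also $2xt\le e^\omega-1$, the mean $\eta(x)=\mathrm Et$ satisfies
$$\eta\le\frac C{nx},\qquad\eta^2\le\mathrm Et^2\le\frac Cn,\qquad|\eta'|=n|\mathrm{Cov}(t,t/q)|\le n\mathrm Et^2\le C.$$
Thus $\mathrm E^0[w|\mu<0,y(x)]=1-g\eta(x)+O(1/n)$. The other tail is symmetric, and $\Pi^0(\mu<0|y(x))=H(x)$. Combining these facts, uniformly in $0<x<1$,
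$$p_\pm(x)=\frac{H(x)}{\varrho_\pm(x)}\,(1+O(1/n)),\qquad\varrho_\pm(x)=\frac{w_\pm(x)}{1\mp g\eta(x)}.\tag{S11}$$

*Step 3: choosing $x_\pm$.* Let $H(x_0)=a$. Since $\sqrt nU$ converges to a standard normal variable, a small $\alpha_0$ guarantees $nx_0^2\ge J$ for large $n$. The constant $J\ge1$ is chosen below.

If $(1-x_0^2)^{\epsilon/2}\le1/4$, then $w_\pm(x_0)\le1/2$ by (S9). By (S11), the choice $x_\pm=x_0$ satisfies (S10).

Otherwise $x_0\le\bar x$ for some $\bar x<1$ that depends only on $\epsilon$. On $(0,(1+\bar x)/2]$, the functions $\log w_\pm$ and $\log\varrho_\pm$ have bounded derivatives. Put
$$r_\pm=\varrho_\pm(x_0)(1+C_1/n).$$
For $n\ge C_1^2$, both $C_1/n$ and $1/(nx_0)$ are at most $x_0$. So $|\log r_\pm|\le Cx_0$, with $C$ independent of $C_1$.

Log-concavity of $h$ gives $-(\log H)'(x)\ge-h'(x)/h(x)\ge(n-3)x$. Hence there are points $x_\pm=x_0+O(1/n)$ with $H(x_\pm)=ar_\pm$. By (S11),
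$$p_\pm(x_\pm)=a\,(1+C_1/n)(1+O(1/n)).$$
The last error term does not depend on $C_1$, so we can fix $C_1$ to make $p_\pm(x_\pm)\ge a$.

At $x_0$ we have $w_+-w_-=O(x_0)$. Therefore
$$\varrho_++\varrho_-=\frac{w_++w_-+g\eta\,(w_+-w_-)}{1-g^2\eta^2}=w_++w_-+O(1/n).$$
By (S9), $r_++r_-\le2e^{-\epsilon J/(2n)}+C_2/n$, with $C_2$ independent of $J$. For $J\ge2C_2/\epsilon$ and large $n$, this is at most 2. This proves (S10). ∎

### Theorem 3

*Proof.* Eventually valid priors satisfy (S7), and (S7) passes to vague limits. Step 3 of the proof of Theorem 1 uses only (S7) and local finiteness. This proves necessity.

For sufficiency, write $\bar u(\mu,v)=u(\mu,\sqrt v)$. Let $\varphi_N$ be a smooth probability density with compact support in $(0,1/N)^2$, and define
$$u_N(\mu,\sigma)=\iint\min\{\bar u(\mu+a,\sigma^2+a'),N\}\,\varphi_N(a,a')\,da\,da'+\frac{1+\sigma^4}N.$$
Inequality (2) is preserved by minima, sums and these translations, and both $1$ and $\sigma^4$ satisfy it. So the continuous function $u_N$ satisfies (2) everywhere.

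The integral has bounded derivatives in $(\mu,\sigma^2)$. Hence
$$\sigma|\nabla u_N|+\sigma^2\|\nabla^2u_N\|\le C_N(1+\sigma^4)\le NC_Nu_N,$$
and $u_N$ is regular. By Theorem 2, $\sigma^{1/N}u_N\,d\mu\,d\sigma/\sigma$ is eventually valid. Finally, $\sigma^{1/N}u_N\to u$ in $L^1_{\rm loc}$. ∎

### Theorem 4

*Proof.* If (3) is eventually valid, Corollary 1(a) forces $k\le0$ and Corollary 1(b) forces $m\le1$.

For the converse, put
$$Z=\frac{\sqrt n(\bar X-\mu)}\sigma,\quad W^2=\frac{\sum_i(X_i-\bar X)^2}{\sigma^2},\quad\zeta=\frac{\sqrt m(A-\mu)}\sigma,\quad\kappa=\frac m{n+m}.$$
Then
$$\frac{\sqrt{n+m}\,(\hat\mu-\mu)}\sigma=\sqrt{1-\kappa}\,Z+\sqrt\kappa\,\zeta,\qquad\frac{Q+(n+m)(\hat\mu-\mu)^2}{\sigma^2}=Z^2+W^2+\zeta^2+\frac{\tau^2}{\sigma^2}.$$
So noncoverage of (4) implies (S3) with
$$b=b_r:=\frac{t_{1-\alpha/2,r}^2}{r+t_{1-\alpha/2,r}^2}.$$
This is the upper $\alpha$ quantile of $\mathrm{Beta}(1/2,r/2)$, which decreases in $r$. If $k\le0$ and $m\le1$, then $b\ge b_{n-1}=x^2$ and $\kappa\le1/(n+1)$. Lemma S2 gives validity.

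For sharpness, take $(m,k,\tau)=(1,0,0)$ and $A-\mu=\lambda\sigma\sqrt n$. Let $z=\Phi^{-1}(1-\alpha/2)$. As $n\to\infty$, $\sqrt{n+1}(\hat\mu-\mu)/\sigma$ converges in law to $Z+\lambda$, and $Q/(n\sigma^2)\to1+\lambda^2$ in probability. The error probability thus tends to
$$\Pr\big(|Z+\lambda|>z\sqrt{1+\lambda^2}\big)=\alpha-\frac{\lambda^4}6\,z(z^2-3)\phi(z)+O(\lambda^6),\tag{S12}$$
where the expansion is Taylor's theorem at $\lambda=0$. If $\alpha>\alpha_*$, then $0<z<\sqrt3$, and (S12) exceeds $\alpha$ for small $\lambda\ne0$. ∎

### Theorem 5

*Proof.* Let $\Sigma=(\boldsymbol X^\top\boldsymbol X)^{-1}$, $\Sigma_P=(\boldsymbol X^\top\boldsymbol X+P)^{-1}$ and $\Delta=\Sigma-\Sigma_P\succeq0$. Let $\hat\beta_0$ be the least squares estimate, with residual sum of squares $\sigma^2W^2$. Put $f=\Sigma^{-1}(\hat\beta_0-A)$ and $r=n-p$. Scale $c$ so that $c^\top\Sigma_Pc=1$.

The credible interval is $c^\top\hat\beta\pm t_{1-\alpha/2,r}\sqrt{Q/r}$, where
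$$\hat\beta=\hat\beta_0-\Delta f,\qquad Q=\sigma^2W^2+f^\top\Delta f.$$
By hypothesis, $\lambda=c^\top\Delta c\le1/(r+1)$. If $\lambda=0$, then $\Delta c=0$ and the interval contains Student's. Otherwise define
$$Z=\frac{c^\top(\hat\beta_0-\beta)}{\sigma\sqrt{1+\lambda}},\qquad\rho=-\frac{c^\top\Delta f}{\sigma\sqrt\lambda},\qquad\zeta=\sqrt{1+\lambda}\,\rho+\sqrt\lambda\,Z,\qquad\kappa=\frac\lambda{1+\lambda}.$$
Here $Z$ is standard normal and $\mathrm{Cov}(\rho,Z)=-\sqrt\kappa$. So $\zeta$, $Z$ and $W^2\sim\chi_r^2$ are independent. Direct substitution gives
$$c^\top(\hat\beta-\beta)/\sigma=\sqrt{1-\kappa}\,Z+\sqrt\kappa\,\zeta,\qquad\rho=\sqrt{1-\kappa}\,\zeta-\sqrt\kappa\,Z.$$
The squares of these two quantities sum to $Z^2+\zeta^2$. By the Cauchy–Schwarz inequality, $Q/\sigma^2\ge W^2+\rho^2$. Noncoverage therefore implies (S3) with $b=b_r$.

Since $\kappa\le1/(r+2)$, we may condition on $\zeta$ and apply Lemma S2 with $r+1$ in place of $n$. ∎

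### Theorem 6

*Proof.* As in the proof of Theorem 4, noncoverage is the event (S3), now with $b=b_{n+k-1}$ and $1-\kappa=n/(n+1/2)$. Note that $k\le1/72$.

*The case $n\ge2$.* Let $B_r\sim\mathrm{Beta}(1/2,r/2)$ with $r\ge1$. The variable $-(r-\frac12)\log(1-B_r)$ has density proportional to
$$e^{-w/2}\,\sinh\Big(\frac w{2r-1}\Big)^{-1/2}.$$
Because $t\coth t$ is increasing, this family increases with $r$ in likelihood ratio order, and it lies below $\chi_1^2$ in that order.

Put $\rho=n-3/2\ge n/4$, $\gamma=\rho/(\rho+k)$ and $x^2=b_{n-1}$. The two orderings give
$$1-b\le(1-x^2)^\gamma,\qquad-\log(1-x^2)\le z^2/\rho.$$
Therefore
$$b\ge\gamma x^2\ge\frac{nx^2}{n+4k}\ge(1-\kappa)x^2.$$
Also, since $12\rho^2\ge n+1$,
$$\frac{1-b}{1-x^2}\le e^{kz^2/\rho^2}\le e^{1/(2n+2)}\le\frac{n+1}{n+1/2}.$$
These are the two conditions in (S2), so Lemma S2 applies.

*The case $n=1$.* Here $W=0$. Write $\kappa=\sin^2\vartheta=1/3$ and $b=\cos^2\delta$, with both angles in $(0,\pi/2)$. The beta integral gives
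$$\alpha\ge\frac{\Gamma((1+k)/2)}{\sqrt\pi\,\Gamma(1+k/2)}\,\sin^k\delta\ge\frac{\sin^k\delta}2.$$
Hence $\sin\delta\le(2\alpha)^{72}$.

Event (S3) says that $\tan(\vartheta-\delta)<\zeta/Z<\tan(\vartheta+\delta)$. Since $|t|\phi(t)\le\phi(1)$ for all $t$, its probability is at most
$$\phi(1)\log\frac{\tan(\vartheta+\delta)}{\tan(\vartheta-\delta)}\le2\sin\delta\le\alpha.\qquad∎$$
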